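# Sparsity of Optimal Feature Transfer at Finite Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sen and Adlam found that the pretrained representation minimizing the fine-grained bias of ridgeless regression can be sparse, and that it passes from hard to soft feature selection as the rank of the task ensemble grows. Their theorem optimizes an asymptotic formula, and only over representations aligned with the data covariance. We remove both restrictions. At every sample size below the rank of the covariance, we find the exact minimum of the true bias over all representations, the selected subspace, and the location of the phase transition.

We then treat the true objective bias $+\,\omega\cdot$ variance for $0\le\omega\le1$. For large proportional dimensions, every minimizer is a soft-thresholded whitened task covariance up to relative error $O(n^{-1/2})$. Its weights are exactly zero below the threshold, outside a window of the same relative width. This reveals a second transition: sparsity disappears at an explicit weight $\omega_c<1$.

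## 1 Introduction

A pretrained representation determines which of the many interpolants of a small downstream dataset is chosen. Li, Sen and Adlam [14] asked which linear representation is best for an ensemble of regression tasks $y=X\mathbf B^\star\alpha^\star+\varepsilon$ with $n$ samples and data covariance $\Sigma$. Their structural theorem [14, Theorem 5.1] says that the fine-grained bias is minimized by discarding some directions entirely. The weights on the remaining directions are arbitrary when at most $n$ directions carry signal, and follow a water-filling rule otherwise.

That theorem leaves three questions open.

First, it fixes the eigenvectors of the representation to be those of $\Sigma$. The unrestricted problem is studied only numerically in [14].

Second, it optimizes an approximation to the bias. The approximation is proved for well-conditioned penalties, whereas the sparse optimizers have infinite condition number. Even a uniform approximation of the objective would not show that the true optimizer has any zero weights.

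Third, it minimizes the bias and the variance factor separately, so it does not say whether sparsity survives when both matter.

This paper answers the three questions.

### 1.1 Contributions

1. We determine exactly which matrices can occur as the mean of the downstream estimator's linear action on the signal. At every sample size, this set equals the one predicted by the asymptotic theory (Theorem 3.1).

2. We minimize the true fine-grained bias over all representations, with no error term and no assumption on alignment, conditioning or aspect ratio (Theorem 4.1). The hard/soft transition occurs when the rank of the whitened task covariance crosses $n$. This can differ from the threshold in the aligned problem. We also solve the worst-case version (Corollary 4.3).

3. We identify the minimizers of the true objective bias $+\,\omega\cdot$ variance in the proportional regime, including their exact zeros (Theorem 4.7). We obtain a formula for the weight $\omega_c$ at which sparsity is lost.

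**Organization:** Section 2 describes the model and earlier work. Section 3 characterizes the mean of the estimator, and Section 4 describes the optimal representations. All proofs are in Section 5.

## 2 Preliminaries

### 2.1 Setting

Let $\Sigma\in\mathbb R^{p\times p}$ have rank $h>n\ge1$, and put $m=h-n$. Write $\Sigma=FF^\top$ with $F\in\mathbb R^{p\times h}$. A downstream dataset is
$$
X=ZF^\top,\qquad y=X\beta^\star+\varepsilon,\qquad \beta^\star=\mathbf B^\star\alpha^\star .
$$
The matrix $Z\in\mathbb R^{n\times h}$ is standard Gaussian, with columns $z_1,\dots,z_h$. The noise is $\varepsilon\sim N(0,\sigma^2I_n)$. The task vector $\alpha^\star\in\mathbb R^q$ is centered with covariance $\Sigma_{\alpha^\star}/q$. These three objects are independent.

The *whitened task covariance* is
$$
\Phi=q^{-1}F^\top\mathbf B^\star\Sigma_{\alpha^\star}\mathbf B^{\star\top}F .
$$
Its eigenvalues are $\varphi_1\ge\dots\ge\varphi_h\ge0$. For a symmetric matrix, $(\cdot)_+$ replaces negative eigenvalues by zero. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

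### 2.2 Ridgeless Regression in Whitened Coordinates

The predictor of [14] is
$$
\hat\beta=\Gamma^{-1}X^\top(X\Gamma^{-1}X^\top)^+y,
$$
where the penalty $\Gamma\succ0$ is determined by the pretrained feature matrix and three regularization parameters. As these vary, with the width unrestricted, every $\Gamma\succ0$ occurs. Define
$$
T=F^\top\Gamma^{-1}F,\quad K=ZTZ^\top,\quad G=K^{-1},\quad A=TZ^\top G,\quad P=AZ,\quad Q=I-P .
$$
Then $F^\top(\hat\beta-\beta^\star)=-QF^\top\beta^\star+A\varepsilon$. Predictions therefore depend only on $T$, up to a positive factor, and we call $T$ the *representation*.

Discarding a direction, which is an infinite penalty in [14], makes $T$ singular. We work with
$$
\mathcal T=\{T\succeq0:\operatorname{rank}T\ge n+1\}
$$
and call $T$ *sparse* if it is singular.

Put $L(T)=\mathbb EP$ and $v(T)=\mathbb E\|A\|_F^2$. The task-averaged fine-grained bias, risk and variance are
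$$
B(T)=\operatorname{tr}\big[(I-L)\Phi(I-L)^\top\big],\qquad
R(T)=\mathbb E\operatorname{tr}(Q\Phi Q^\top)+\sigma^2v(T),\qquad V=R-B .
$$
Here $V$ includes the variance due to the design as well as the noise. Jensen's inequality gives $V\ge\sigma^2v$. We study
$$
J_\omega=B+\omega V\quad(0<\omega\le1),\qquad J_0=B .
$$
The weight has a direct meaning: $J_{1/N}$ is the risk of the average of $N$ predictors fitted to independent datasets from the same task.

### 2.3 Related Work

The closest result is [14, Theorem 5.1], and the water-filling solution of the diagonal asymptotic bias problem is due to that paper. The fine-grained decomposition comes from Adlam and Pennington [1].

Wu and Xu [19] and Amari et al. [2] find the weightings that minimize the asymptotic *classical* bias and variance, which are conditional on the design. Oravkin and Rebeschini [16] find the best response-linear interpolator at finite sample size. Sun et al. [17] use the whitened task covariance and reduce asymptotic total-risk minimization, for diagonal covariances, to a constrained program. The change of variables in Section 5.3 appears there and in [14]. Varma and Hassibi [18] optimize the asymptotic total risk over separable convex penalties. Their solution for an isotropic Gaussian prior agrees with the endpoint $\omega=1$ of our formula, and we do not claim that endpoint as new. Jin et al. [13] treat positive ridge penalties, and Njaradi et al. [15] study the choice of representation size. These works do not optimize the fine-grained bias.

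For a fixed representation, risk approximations are given in [12, 6], and Dereziński et al. [8] approximate the expected projection $L(T)$. We instead determine the exact range of $L$. The log-determinant argument we use is an averaged form of Barthe's variational method [4] for radial isotropic position; see also Forster [10] and Chen, Dempster and Liu [5]. For $n=1$, $L(T)$ is the spatial sign covariance matrix studied in [9]. Section 5.4 uses standard leave-one-out and martingale methods [3].

## 3 Analytic Results for the Downstream Bias

The asymptotic bias formula of [14] amounts to replacing $L(T)$ by $b_0T(I+b_0T)^{-1}$, where $b_0>0$ makes the trace equal to $n$. As $T$ ranges over $\mathcal T$, this substitute ranges over
$$
\mathcal L=\{L=L^\top:\ 0\preceq L\prec I,\ \operatorname{tr}L=n\}.
$$
The replacement is only approximate for a given $T$. However, it leaves the range unchanged.

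**Theorem 3.1.** *For all $1\le n<h$, the map $T\mapsto L(T)$ is a homeomorphism from $\{T\in\mathcal T:\operatorname{tr}T=1\}$ onto $\mathcal L$. The matrices $T$ and $L(T)$ have the same kernel and the same eigenspaces, with eigenvalues in the same order.*

*To obtain a prescribed $L$ with nonzero eigenvalues $\ell_1,\dots,\ell_k$, give the corresponding eigenvectors weights proportional to $e^{u_i}$, where $u$ minimizes the convex function*
$$
\mathbb E\log\det\Big(\sum_{i\le k}e^{u_i}z_iz_i^\top\Big)-\sum_{i\le k}\ell_iu_i. \tag{1}
$$

**Remark 3.2 (Other designs).** The matrix $P$ depends on $Z$ only through its row space. Hence Theorems 3.1 and 4.1 and Corollary 4.3 hold, with the same map $L$, whenever $Z$ has rank $n$ almost surely and $ZO$ has the law of $Z$ for every orthogonal $O$. This includes heavy-tailed elliptical designs. The bias is then computed by averaging over the noise first.

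## 4 Structure of the Optimal Representation

### 4.1 Fully Optimized Bias

If $\operatorname{rank}\Phi>n$, let $\tau_0>0$ be the unique solution of
$$
\sum_{i:\varphi_i>0}\Big(1-\frac{\tau_0}{\varphi_i}\Big)_+=n. \tag{2}
$$
Put $k=\#\{i:\varphi_i>\tau_0\}$, so that $k\ge n+1$. Let $L^\star\in\mathcal L$ have the eigenvectors of $\Phi$, with eigenvalues $\ell^\star_i=1-\tau_0/\varphi_i$ for $i\le k$ and $\ell_i^\star=0$ otherwise. If $\operatorname{rank}\Phi\le n$, put $\tau_0=0$.

**Theorem 4.1.** *Let $1\le n<h$, and let $\Sigma$, $\mathbf B^\star$ and $\Sigma_{\alpha^\star}$ be otherwise arbitrary.*

*(i) **Soft-selection regime.** If $\operatorname{rank}\Phi>n$, then*
$$
\min_{T\in\mathcal T}B(T)=\inf_{T\succ0}B(T)=B_{\min}:=\frac{(k-n)^2}{\sum_{i\le k}\varphi_i^{-1}}+\sum_{i>k}\varphi_i ,
$$
*and every $T\in\mathcal T$ satisfies*
$$
B(T)-B_{\min}\ge\tau_0\|L(T)-L^\star\|_F^2. \tag{3}
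$$
*There is exactly one minimizer of trace one, and it is obtained from (1) with $L=L^\star$. It commutes with $\Phi$, and its range is the span of the top $k$ eigenvectors of $\Phi$. Every minimizing sequence of trace one converges to it.*

*(ii) **Hard-selection regime.** If $\operatorname{rank}\Phi\le n$, then $\inf_{T\succ0}B(T)=0$. Indeed, $B(T_0+\delta I)\to0$ as $\delta\downarrow0$ for every $T_0\succeq0$ of rank at most $n$ whose range contains that of $\Phi$.*

**Remark 4.2 (Comparison with the aligned theorem).** Choose the columns of $F$ along the eigenvectors of $\Sigma$. The value in [14, Theorem 5.1] is the formula above with the *diagonal entries* of $\Phi$ in place of its eigenvalues. When $\Phi$ is diagonal, Theorem 4.1 shows that this asymptotic value and its set of selected features are exact at every $n$.

Otherwise the answers can differ sharply. For $\Phi=h^{-1}\mathbf 1\mathbf 1^\top$, the aligned problem is in its soft regime and has value $(1-n/h)^2$. The unrestricted problem is in its hard regime and has value zero. For generic $\mathbf B^\star$ and a nonsingular prior covariance, the unrestricted transition is at $q=n$, as observed numerically in [14].

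**Corollary 4.3 (Worst-case bias).** *Let $s_1,\dots,s_l$ be the nonzero singular values of $F^\top\mathbf B^\star$, and suppose $l>n$. Then*
$$
\min_{T\in\mathcal T}\ \max_{\|\alpha\|\le1}\|(I-L(T))F^\top\mathbf B^\star\alpha\|^2=\mu^2,
\qquad\text{where}\quad \sum_{i\le l}(1-\mu/s_i)_+=n .
$$

### 4.2 Balancing Bias and Variance

We now assume $\sigma>0$.

**Definition 4.4 (Threshold equations).** For $\kappa>0$, let $\tau=\tau(\kappa)\in\mathbb R$ be the unique solution of
$$
\sum_{i=1}^ha_i=n,\qquad a_i=\frac{(\varphi_i-\tau)_+}{\varphi_i+\kappa},
$$
and put $\nu=\sum_ia_i(1-a_i)$. For $\omega\in(0,1]$, let $\kappa_\omega>0$ solve
$$
(1-\omega)\kappa\nu^2=\omega n\Big(\sigma^2+m\tau-\sum_i(\tau-\varphi_i)_+\Big). \tag{4}
$$
Set $\tau_\omega=\tau(\kappa_\omega)$ and $\kappa_0=0$.

**Proposition 4.5.** *Equation (4) has exactly one solution. The map $\omega\mapsto\tau_\omega$ is continuous and strictly decreasing on $[0,1]$, from $\tau_0$ to $\tau_1=-\sigma^2/m$.*

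**Assumption 4.6.** For a constant $M>1$,
$$
1+M^{-1}\le h/n\le M,\qquad \varphi_1\le M/n,\qquad M^{-1}\le\sigma^2\le M .
$$
In addition, $\omega\in[0,1]$ and at least one of the following holds:

- (a) $\omega\ge M^{-1}$;
- (b) $\varphi_{\lceil(1+1/M)n\rceil}\ge1/(Mn)$.

The scale $1/n$ for the eigenvalues corresponds to a bounded signal-to-noise ratio. Nothing is assumed about the competing representations.

**Theorem 4.7.** *There are constants $C,n_0$, depending only on $M$, such that under Assumption 4.6 and for $n\ge n_0$, the objective $J_\omega$ attains its minimum on $\mathcal T$. Every minimizer commutes with $\Phi$. After rescaling, its eigenvalues $t_i$ in a common eigenbasis satisfy the following.*

*(i) **Soft thresholding.** For every $i$,*
$$
|t_i-(\varphi_i-\tau_\omega)_+|\le Cn^{-3/2}.
$$

*(ii) **Exact selection.** If $\varphi_i<\tau_\omega-Cn^{-3/2}$, then $t_i=0$. If $\varphi_i>\tau_\omega+Cn^{-3/2}$, then $t_i>0$.*

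Outside this window, the optimum is sparse exactly when $\tau_\omega>\varphi_h$. If $\tau_0>\varphi_h$, Proposition 4.5 gives a single crossing, at
$$
\omega_c=\frac{\kappa\nu^2}{\kappa\nu^2+n(\sigma^2+m\varphi_h)}\in(0,1), \tag{5}
$$
where $\kappa$ and $\nu$ are evaluated at $\tau(\kappa)=\varphi_h$. Sparsity thus survives a positive weight on the variance, but it is lost before the weight reaches one. In particular, the minimizer of the total risk of a single predictor has full rank for large $n$.

**Example 4.8.** Let $\Phi$ be $\varphi$ times a projection of rank $q$, with $n<q<h$. At $\tau=0$ we have $\kappa=\varphi(q-n)/n$ and $\nu=n(1-n/q)$. Therefore
$$
\frac1{\omega_c}=1+\frac{\sigma^2}{(1-n/q)^3\operatorname{tr}\Phi}.
$$
Fix $q/n$, $h/n$, $\operatorname{tr}\Phi$, $\sigma$ and $N$, and let $n$ be large. The best representation for an average of $N$ predictors has rank exactly $q$ if $N>1/\omega_c$, and rank $h$ if $N<1/\omega_c$.

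## 5 Proofs of Main Results

There are two main ideas. First, the eigenvalues of $L(T)$ form the gradient of a convex function of the logarithmic weights. This identifies the range of $L$ and turns bias minimization into a quadratic problem on $\mathcal L$.

Second, for the weighted objective we estimate each partial derivative, uniformly over weights in $[0,\infty)$. The most complicated terms are common to all coordinates up to a small error. They act as a Lagrange multiplier and need not be evaluated. Exact zeros then follow from the optimality conditions of the true objective.

### 5.1 Proof of Theorem 3.1

Rotation invariance gives $L(OTO^\top)=OL(T)O^\top$, so take $T=\operatorname{diag}(t)$. Let its support $S$ have size $k>n$.

The block $P_{SS}$ is conjugate to an orthogonal projection by $T_{SS}^{1/2}$, so it is bounded. The nonzero rows of $A$ form $P_{SS}Z_S^+$. Each column of $Z_S^+$ has norm distributed as $1/\chi_{k-n+1}$. Hence $A$ is integrable, and so is each column $Az_j$ of $P$ with $j\notin S$. Since $\|A\|_F\ge\|Z_S^+\|_F$, we also see that $v(T)$ and $R(T)$ are finite if $k\ge n+2$, while $v(T)=\infty$ if $k=n+1$.

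Changing signs of columns of $Z$ shows that $L(T)$ is diagonal, with entries
$$
\ell_i(t)=\mathbb E[t_iz_i^\top Gz_i].
$$
The same symmetry gives $L(T)=\mathbb E[T^{1/2}Z^\top GZT^{1/2}]$. This integrand is an orthogonal projection, so $L$ is continuous on $\mathcal T$ by bounded convergence.

**Lemma 5.1.** *On a fixed support of size $k>n$, the map $t\mapsto\ell(t)$ is a bijection from positive weights modulo scaling onto $\{\ell\in(0,1)^k:\sum_i\ell_i=n\}$. Moreover, $\ell_i-\ell_j$ has the sign of $t_i-t_j$.*

*Proof.* For an $n$-element subset $I$ of the support, put $u(I)=\sum_{i\in I}u_i$ and $\pi_I=\det(Z_I)^2/\det(Z_SZ_S^\top)$. Almost surely all $\pi_I$ are positive. By the Cauchy–Binet formula they sum to one, and
$$
\Psi(u):=\mathbb E\log\sum_I\pi_Ie^{u(I)}
$$
differs from the first term of (1) by a constant.

Differentiating the determinant gives $\nabla\Psi(u)=\ell(e^u)$. Differentiating the sum shows that $\partial_i\Psi$ is the expected probability of $i\in I$ under the law proportional to $\pi_Ie^{u(I)}$. Thus $\ell(e^u)$ belongs to the stated set. The second derivative in direction $w$ is the expected variance of $w(I)$ under this law, which is positive unless $w$ is constant. Therefore
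$$
\langle\ell(e^u)-\ell(e^{u'}),u-u'\rangle>0
$$
whenever $u-u'$ is nonconstant. This proves injectivity. The claim about order follows by exchanging two coordinates and using exchangeability of the columns.

Fix a target $\ell$, and put $f(u)=\Psi(u)-\langle\ell,u\rangle$. This function is unchanged when a constant is added to $u$. For nonconstant $u$, labelled in decreasing order, bounded convergence gives
$$
\lim_{s\to\infty}\frac{f(su)}s
=\sum_{i\le n}(1-\ell_i)(u_i-u_n)+\sum_{i>n}\ell_i(u_n-u_i)>0 .
$$
The closed convex set $\{u:\sum_iu_i=0,\ f(u)\le0\}$ contains the origin and no ray from it, so it is compact. Hence $f$ has a minimizer, at which $\ell(e^u)=\ell$. ∎

**Lemma 5.2.** *Suppose weights in $\mathcal T$ converge to a vector $\bar t$ with at most $n$ nonzero entries. Then $\ell_i\to1$ whenever $\bar t_i>0$.*

*Proof.* Almost surely there is $w\in\mathbb R^n$ with $z_i^\top w=1$ and $z_j^\top w=0$ for the other $j$ in the support of $\bar t$. By Cauchy–Schwarz,
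$$
1\ge t_iz_i^\top Gz_i\ge\frac{t_i}{w^\top Kw}\longrightarrow1 .
$$
Take expectations. ∎

*Proof of Theorem 3.1.* Every matrix in $\mathcal L$ has rank greater than $n$. Lemma 5.1 therefore gives surjectivity, formula (1), and the statements about kernels and eigenspaces. If $L(T)=L(T')$, then $T$ and $T'$ share their eigenspaces and kernel, so the lemma makes them proportional.

It remains to prove continuity of the inverse. Suppose $\operatorname{tr}T_l=1$ and $L(T_l)\to L\in\mathcal L$. A limit point of $(T_l)$ cannot have rank at most $n$, since Lemma 5.2 would then give $\|L\|=1$. Thus every limit point lies in $\mathcal T$ and, by continuity, is the unique preimage of $L$. Compactness finishes the proof. ∎

### 5.2 Proofs of Theorem 4.1 and Corollary 4.3

*Proof of Theorem 4.1.* In case (i), put $N=(\tau_0I-\Phi)_+$. Then
$$
\Phi(I-L^\star)=\tau_0I-N,\qquad NL^\star=L^\star N=0 .
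$$
Equation (2) gives $\tau_0=(k-n)/\sum_{i\le k}\varphi_i^{-1}$, and hence $\operatorname{tr}[\Phi(I-L^\star)^2]=B_{\min}$.

For $L\in\mathcal L$, expand the square and use $\operatorname{tr}(L-L^\star)=0$ to obtain
$$
\operatorname{tr}[\Phi(I-L)^2]-B_{\min}=\operatorname{tr}[\Phi(L-L^\star)^2]+2\operatorname{tr}(NL).
$$
We have $\operatorname{tr}(NL)\ge\operatorname{tr}(NL^2)=\operatorname{tr}[N(L-L^\star)^2]\ge0$ and $\Phi+N\succeq\tau_0I$. This proves (3). Theorem 3.1 now gives existence, uniqueness, the range of the minimizer and convergence of minimizing sequences. Continuity of $L$ gives the infimum over $T\succ0$.

In case (ii), Lemma 5.2 shows that $L(T_0+\delta I)$ tends to the identity on the range of $T_0$. This range contains that of $\Phi$. ∎

*Proof of Corollary 4.3.* Work in a basis of left singular vectors of $F^\top\mathbf B^\star$. If $\|(I-L)F^\top\mathbf B^\star\|=\mu'$, then $s_i(1-L_{ii})\le\mu'$. Hence $n\ge\sum_{i\le l}(1-\mu'/s_i)_+$, which forces $\mu'\ge\mu$. Equality holds for the diagonal matrix with entries $(1-\mu/s_i)_+$ for $i\le l$ and zero afterwards. This matrix is attained by Theorem 3.1. ∎

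### 5.3 Proof of Proposition 4.5

Let $\mathcal D$ be the set of $x\in(0,1]^h$ with $\sum_ix_i=m$. On $\mathcal D$, define
$$
\mathfrak B(x)=\sum_i\varphi_ix_i^2,\qquad \nu(x)=\sum_ix_i(1-x_i)\in(0,n],\qquad \Lambda(x)=1-\omega+\frac{\omega n}{\nu(x)}\ge1,
$$
$$
\mathfrak J(x)=(\sigma^2+\mathfrak B(x))\Lambda(x),\qquad
\mathcal K(x)=\frac{\omega n(\sigma^2+\mathfrak B(x))}{\nu(x)^2\Lambda(x)}\ge\frac{\omega\sigma^2}n .
$$
For diagonal $T$ and $\Phi$, with $x_i=(1+b_0t_i)^{-1}$, the formulas of [14] approximate $J_\omega$ by $\mathfrak J-\sigma^2$.

**Lemma 5.3.** *Let $x\in\mathcal D$ and $\kappa=\mathcal K(x)$. Suppose that $\rho\in\mathbb R$ and $\xi\in\mathbb R^h$ satisfy*
$$
(\varphi_j+\kappa)x_j\le\rho+\xi_j\quad\text{for all }j,\qquad\text{with equality when }x_j<1. \tag{6}
$$
*Then, for all $y\in\mathcal D$,*
$$
\mathfrak J(y)\ge\mathfrak J(x)-2\Lambda(y)\|\xi\|\,\|y-x\| .
$$
*If $\xi=0$, then $\mathfrak J(y)\ge\mathfrak J(x)+\rho\|y-x\|^2$.*

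*Proof.* Let $\zeta_j\ge0$ be the slack in (6). It vanishes unless $x_j=1$, so $\zeta_j(x_j-y_j)\ge\zeta_j(x_j-y_j)^2$. Since $\sum_j(y_j-x_j)=0$,
$$
D:=\sum_j(\varphi_j+\kappa)(y_j^2-x_j^2)
\ge\sum_j(\varphi_j+\kappa+\zeta_j)(y_j-x_j)^2+2\langle\xi,y-x\rangle .
$$
The coefficients in the last sum are nonnegative. When $\xi=0$ they are at least $\rho$.

The function $\psi(\nu)=\nu/((1-\omega)\nu+\omega n)$ is concave. It satisfies $\psi(\nu(x))=1/\Lambda(x)$ and $\mathfrak J(x)\psi'(\nu(x))=\kappa$. Using $\nu(x)=m-\|x\|^2$, we get
$$
\sigma^2+\mathfrak B(y)=\sigma^2+\mathfrak B(x)+\kappa(\nu(y)-\nu(x))+D
\ge\mathfrak J(x)\psi(\nu(y))+D .
$$
Multiplying by $\Lambda(y)$ proves both claims. ∎

*Proof of Proposition 4.5.* The function $\tau(\kappa)$ is continuous and strictly decreasing. It exceeds $-\kappa$ and tends to $-\infty$. It tends to $\tau_0$ as $\kappa\downarrow0$: in the soft regime this follows from (2), and in the hard regime from $-\kappa<\tau(\kappa)<0$.

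Put $\rho=\tau+\kappa$ and
$$
x_i(\kappa)=1-a_i=\min\{1,\rho/(\varphi_i+\kappa)\}.
$$
Let $E(\tau)=\sigma^2+m\tau-\sum_i(\tau-\varphi_i)_+$. Summing $(\varphi_i+\kappa)x_i^2=\rho x_i-(\tau-\varphi_i)_+$ gives
$$
\sigma^2+\mathfrak B=E(\tau)+\kappa\nu .
$$
Thus (4) is equivalent to $\kappa=\mathcal K(x(\kappa))$. For any solution, Lemma 5.3 with $\xi=0$ makes $x(\kappa)$ the unique minimizer of $\mathfrak J$. This minimizer determines $\kappa$, so there is at most one solution.

The function $E$ is concave, vanishes at $-\sigma^2/m$, and is at least $\sigma^2$ at $\tau_0$. It is therefore positive in between. Let $\tau(\kappa_1)=-\sigma^2/m$. On $(0,\kappa_1]$, equation (4) reads
$$
\omega=\frac{\kappa\nu^2}{\kappa\nu^2+nE(\tau)} .
$$
The right side is continuous, takes values in $(0,1]$, tends to zero at $0$, and equals one at $\kappa_1$. It is injective by the uniqueness just proved. Hence it is an increasing homeomorphism onto $(0,1]$, and the proposition follows. ∎

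Write $\rho_\omega=\tau_\omega+\kappa_\omega$ and $x^\omega=x(\kappa_\omega)$. In the soft regime, put $x^0=\mathbf 1-\ell^\star$. These vectors satisfy (6) with $\xi=0$.

From now on, $c$ and $C$ are positive constants depending only on $M$ and on the parameters $\delta,\eta$ introduced below. Under Assumption 4.6,
$$
c/n\le\rho_\omega\le C/n,\qquad \kappa_\omega\le C/n,\qquad \min_ix_i^\omega\ge c,\qquad \nu(x^\omega)\ge cn, \tag{7}
$$
with constants depending only on $M$.

To see this, note that $\sum_ix_i^\omega=m$ gives $\rho_\omega\ge\kappa_\omega m/h$ and $\rho_\omega\ge\tau_0$. In case (a), $\kappa_\omega\ge\omega\sigma^2/n\ge c/n$. In case (b), equation (2) gives $\tau_0\ge1/(M(M+1)n)$. In either case $\rho_\omega\ge c(M/n+\kappa_\omega)$. Hence $x_i^\omega\ge c$ and $\nu(x^\omega)\ge cn$. The upper bounds follow from $\kappa_\omega=\mathcal K(x^\omega)$ and $\rho_\omega<\varphi_1+\kappa_\omega$.

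### 5.4 Proof of Theorem 4.7

We use three standard facts about Gaussian matrices.

- **(G1)** For $s\ge0$, $\mathbb P(\|Z\|>\sqrt n+\sqrt h+s)\le e^{-s^2/2}$ [7, Theorem II.13].
- **(G2)** If $Y$ is a standard Gaussian $k\times(k+l)$ matrix with $l\ge4$, then $\mathbb P\big(\|Y^+\|\ge s\,e\sqrt{k+l}/(l+1)\big)\le s^{-(l+1)}$ for $s\ge1$ [11, Proposition 10.4].
- **(G3)** The empirical distribution of the singular values of a standard Gaussian $n\times n$ matrix, divided by $\sqrt n$, converges in probability to the density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$ [3, Chapter 3].

#### 5.4.1 Optimal Eigenvectors

**Lemma 5.4.** *Suppose $J_\omega(T)<\infty$. Rotating $T$ so that its ordered eigenvectors match those of $\Phi$ does not increase $J_\omega$. Every minimizer has a common eigenbasis with $\Phi$ in which both sequences of eigenvalues are nonincreasing.*

*Proof.* We have $J_\omega(T)=\operatorname{tr}(\Phi H)+\omega\sigma^2v(T)$, where
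$$
H=(1-\omega)(I-L)^2+\omega\,\mathbb EQ^\top Q .
$$
The terms multiplied by $\omega$ are omitted when $\omega=0$. By sign symmetry, $H$ is diagonal in every eigenbasis of $T$. We claim that $t_i>t_j$ implies $H_{ii}<H_{jj}$. For the first term this follows from Theorem 3.1. For the second we may assume $\operatorname{rank}T\ge n+2$.

Let $G^\circ,A^\circ$ be computed with columns $i$ and $j$ of $Z$ set to zero. Put
$$
Y=[z_i\ z_j],\quad D=\operatorname{diag}(t_i,t_j),\quad W=Y^\top G^\circ Y,\quad S=I_2+Y^\top A^{\circ\top}A^\circ Y .
$$
Then $GY=G^\circ Y(I+DW)^{-1}$, and consequently
$$
Q[e_i\ e_j]=([e_i\ e_j]-A^\circ Y)(I+DW)^{-1}.
$$
Thus $\|Qe_i\|^2=f^\top Sf$, where $f$ is the first column of $(I+DW)^{-1}$.

The law of $(W,S)$ is invariant under simultaneous orthogonal conjugation, so we may first average over that conjugation. Use coordinates in which $W=\operatorname{diag}(w_1,w_2)$ and the first original basis vector is $(\cos\vartheta,\sin\vartheta)$, with $\vartheta$ uniform. Inverting the $2\times2$ matrix gives
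$$
f=\frac{\big((1+t_jw_2)\cos\vartheta,\ (1+t_jw_1)\sin\vartheta\big)}{a\cos^2\vartheta+b\sin^2\vartheta},
$$
where $a=(1+t_iw_1)(1+t_jw_2)$ and $b=(1+t_iw_2)(1+t_jw_1)$.

The mean of $\cos^2\vartheta/(a\cos^2\vartheta+b\sin^2\vartheta)^2$ is $1/(2a\sqrt{ab})$, and the cross term has mean zero. The mean of $f^\top Sf$ is therefore
$$
\frac1{2\sqrt{ab}}\left(S_{11}\frac{1+t_jw_2}{1+t_iw_1}+S_{22}\frac{1+t_jw_1}{1+t_iw_2}\right).
$$
The formula for $\|Qe_j\|^2$ is obtained by exchanging $t_i$ and $t_j$. This preserves $ab$ and strictly increases the bracket, which proves the claim.

So $H$ and $T$ have the same eigenspaces, in opposite order. Rotating $T$ rotates $H$ and preserves $v$. The first assertion is now the trace rearrangement inequality. At a minimizer, differentiation along rotations gives $\Phi H=H\Phi$, hence $\Phi T=T\Phi$. Exchanging two common eigenvectors then gives the ordering. ∎

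We now take $\Phi=\operatorname{diag}(\varphi)$ and $T=\operatorname{diag}(t)$. Fix $0<\delta\le\min(1/6,1/M)$ and $0<\eta<1$, and put $r=\lceil\delta n\rceil$. Call $t$ *regular* if
$$
t_i\ge\eta\quad(i\le n+r),\qquad t_i\le1\quad(i>n-r).
$$
Regular vectors may have zero entries and arbitrarily large entries.

#### 5.4.2 Excluding a Spectral Gap at Index $n$

**Lemma 5.5.** *Let $\eta=\delta^3/(45M)$. Suppose $t$ is nonincreasing, $t_{n-r}=1$ and $t_{n+r}<\eta$. For $n\ge n_0(\delta,M)$,*
$$
\sum_{i>n+r}\ell_i(t)\le3\delta n,\qquad v(t)\ge\frac1{100\delta}.
$$

*Proof.* Let $Z_{[l]}$ denote the first $l$ columns of $Z$. By (G1)–(G3), the following hold with probability tending to one:

- $\|Z\|^2\le5Mn$;
- the smallest singular value of $Z_{[n-r]}$ is at least $\delta\sqrt n/3$;
- $Z_{[n]}$ has at least $3r$ singular values below $6\delta\sqrt n$.

This event does not depend on $t$. We work on it.

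Let $\mathcal E$ be the span of the top $n-r$ eigenvectors of $K$. Their eigenvalues are at least $\delta^2n/9$. The matrix $K'=\sum_{i>n+r}t_iz_iz_i^\top$ satisfies $K'\preceq K$ and $\|K'\|\le5M\eta n$. Hence $\|K'Gw\|\le\delta\|w\|$ for $w\in\mathcal E$. Taking the trace in an eigenbasis of $K$ gives $\operatorname{tr}(K'G)\le\delta n+r$. This trace is always at most $n$, and its expectation is $\sum_{i>n+r}\ell_i$. The first claim follows.

By dimension counting, there is a subspace of $\mathcal E$ of dimension at least $r$ that is orthogonal to $z_{n+1},\dots,z_{n+r}$ and on which $\|Z_{[n]}^\top w\|\le6\delta\sqrt n\|w\|$. For a unit vector $w$ in it, the identity $ZA=I$ gives
$$
1=w^\top ZAw\le6\delta\sqrt n\,\|Aw\|+w^\top K'Gw\le6\delta\sqrt n\,\|Aw\|+\delta .
$$
Thus $\|Aw\|\ge1/(8\delta\sqrt n)$, and $\|A\|_F^2\ge1/(64\delta)$. Taking expectations proves the second claim. ∎

#### 5.4.3 The Gradient of the True Objective

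For regular $t$, define $b_0>0$ and $x\in\mathcal D$ by $x_j=(1+b_0t_j)^{-1}$ and $\sum_jx_j=m$. Put $a_j=1-x_j$ and $\kappa=\mathcal K(x)$. In this subsection $\mathfrak B$, $\nu$ and $\Lambda$ are evaluated at $x$.

Regularity gives
$$
(n+r)\frac{b_0\eta}{1+b_0\eta}\le n\le n-r+hb_0,
$$
so $c\le b_0\le C$. It follows that $a_j,x_j\ge c$ for $n-r<j\le n+r$. Consequently $\nu\ge cn$, $\Lambda\le C$ and $\kappa\le C/n$.

**Lemma 5.6.** *For large $n$ and all regular $t$, we have $B(t)=\mathfrak B+O(n^{-1/2})$ and $R(t)\le C$. There is a number $\rho=\rho(t)$ such that, for every $j$,*
$$
\partial_{t_j}J_\omega=2b_0\Lambda x_j^2\big[\rho+\xi_j-(\varphi_j+\kappa)x_j\big],\qquad |\xi_j|\le Cn^{-3/2}. \tag{8}
$$
*The derivative is one-sided when $t_j=0$.*

*Proof.* Write $Y=O_*(b)$ if, for each fixed $s\ge1$, we have $(\mathbb E|Y|^s)^{1/s}\le C_sb$ for all sufficiently large $n$, uniformly in $j$ and regular $t$. Such bounds can be multiplied, by Hölder's inequality. Only finitely many moments will be needed.

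Put $\Omega=Z\Phi Z^\top+\sigma^2I$. A superscript $\circ$ now means that column $j$ of $Z$ is set to zero. Let
$$
z=z_j,\qquad g=z^\top G^\circ z,\qquad d=1+t_jg,\qquad u=e_j-A^\circ z .
$$
The Sherman–Morrison formula gives
$$
Gz=\frac{G^\circ z}d,\qquad Qe_j=\frac ud,\qquad A=A^\circ+\frac{t_j}d\,uz^\top G^\circ,\qquad 1-\ell_j=\mathbb E\,d^{-1}. \tag{9}
$$

**Step 1: norm bounds.** By (G1), (G2) and $K\succeq\eta Z_{[n+r]}Z_{[n+r]}^\top$,
$$
\|Z\|=O_*(\sqrt n),\qquad \|G\|=O_*(n^{-1}),\qquad \|\Omega\|=O_*(1).
$$
Split $A$ into its first $n-r$ rows $A_1$ and the remaining rows $A_2$, and split the columns of $Z$ correspondingly. Then $\|A_2\|\le\|Z\|\|G\|$ and $A_1=Z_1^+(I-Z_2A_2)$. Another use of (G2) gives $\|A\|=O_*(n^{-1/2})$, and hence $R\le C$. The same arguments apply with column $j$ removed.

Let $\Pi$ project onto the orthogonal complement of $\{z_i:i\le n-r,\ i\ne j\}$. Then $\|\Pi K^\circ\Pi\|\le\|Z\|^2$, so Cauchy–Schwarz gives $g\ge\|\Pi z\|^2/\|Z\|^2$. The numerator is chi-squared with at least $r$ degrees of freedom. Therefore $1/g=O_*(1)$.

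**Step 2: concentration.** The matrices $G$ and $A^\top A$ have norm $O_*(n^{-1})$. The matrices
$$
G^2,\qquad G\Omega G,\qquad W_R=A^\top(\Phi Z^\top-A\Omega)G,\qquad W_B=GZ\Phi(I-L)A
$$
have norm $O_*(n^{-2})$. The deterministic matrix $L=L(t)$ is left unchanged when forming $W_B^\circ$.

Let $W$ be any of these six matrices, with norm bound $O_*(b)$. Each of $Z,G,A,\Omega$ changes by rank at most one when a column is set to zero. So $W-W^\circ$ has bounded rank, and $\operatorname{tr}W-\operatorname{tr}W^\circ=O_*(b)$.

Reveal the columns one at a time. Since $W^\circ$ does not depend on $z_j$, each martingale increment of $\operatorname{tr}W$ is $O_*(b)$. Burkholder's inequality gives $\operatorname{tr}W-\mathbb E\operatorname{tr}W=O_*(b\sqrt n)$. Conditional on $W^\circ$, the centered Gaussian quadratic form $z^\top W^\circ z-\operatorname{tr}W^\circ$ has $L^s$ norm at most $C_s\|W^\circ\|_F$. Hence
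$$
z^\top W^\circ z=\mathbb E\operatorname{tr}W+O_*(b\sqrt n). \tag{10}
$$

**Step 3: three traces.** Let $\bar b=\mathbb E\operatorname{tr}G$. Step 1 and (10) give $c\le\bar b\le C$ and
$$
\left|\frac{1+\bar bt_j}d-1\right|\le\frac{|g-\bar b|}g=O_*(n^{-1/2}).
$$
Summing the last identity in (9) yields $m=\sum_j(1+\bar bt_j)^{-1}+O(\sqrt n)$. On bounded intervals, the derivative of $b\mapsto\sum_j(1+bt_j)^{-1}$ is at most $-cn$, because $2r$ weights lie in $[\eta,1]$. So $\bar b=b_0+O(n^{-1/2})$, and
$$
g=b_0+O_*(n^{-1/2}),\qquad d^{-1}=x_j\big(1+O_*(n^{-1/2})\big). \tag{11}
$$
In particular $1-\ell_j=x_j(1+O(n^{-1/2}))$, which proves the estimate for $B$.

By (9)–(11),
$$
\mathbb E\|Gz_j\|^2=x_j^2\big(\mathbb E\operatorname{tr}G^2+O(n^{-3/2})\big).
$$
Sum this with weights $t_j$, using $\sum_jt_j\|Gz_j\|^2=\operatorname{tr}G$ and $\sum_jt_jx_j^2=\nu/b_0$. We obtain $\mathbb E\operatorname{tr}G^2=b_0^2/\nu+O(n^{-3/2})$. Summing instead with weights $t_j^2$ and $\varphi_j$, and using $\sum_ja_j^2=n-\nu$, gives
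$$
1+\mathbb E\operatorname{tr}A^\top A=\frac n\nu+O(n^{-1/2}),\qquad
\mathbb E\operatorname{tr}G\Omega G=\frac{b_0^2(\sigma^2+\mathfrak B)}\nu+O(n^{-3/2}). \tag{12}
$$

**Step 4: differentiation.** We have $\partial_{t_j}A=Qe_jz^\top G$ and
$$
R=\operatorname{tr}\Phi-2\,\mathbb E\operatorname{tr}(AZ\Phi)+\mathbb E\operatorname{tr}(A\Omega A^\top).
$$
Thus $\partial_{t_j}R=2\,\mathbb E[(Qe_j)^\top(A\Omega-\Phi Z^\top)Gz]$. By (9),
$$
A\Omega-\Phi Z^\top=A^\circ\Omega^\circ-\Phi Z^{\circ\top}+\frac ud\big(t_jz^\top G^\circ\Omega^\circ-\varphi_jz^\top\big).
$$
The $j$th rows of $A^\circ$ and $\Phi Z^{\circ\top}$ vanish. Therefore
$$
\partial_{t_j}R=2\,\mathbb E\,\frac1{d^2}\left[z^\top W_R^\circ z+\frac{1+\|A^\circ z\|^2}d\big(t_jz^\top G^\circ\Omega^\circ G^\circ z-\varphi_jg\big)\right].
$$
Similarly, $\partial_{t_j}B=-2\,\mathbb E[z^\top GZ\Phi(I-L)Qe_j]$ becomes
$$
\partial_{t_j}B=2\,\mathbb E\,\frac1{d^2}\left[z^\top W_B^\circ z-\varphi_j(1-\ell_j)g\right].
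$$
Differentiation under the expectation is justified for all $t_j\ge0$, since $d\ge1$ and $t_j/d\le1/g$ provide integrable bounds independent of $t_j$.

Insert (10)–(12), and use $t_jx_j=a_j/b_0$. Since $J_\omega=(1-\omega)B+\omega R$, we get
$$
\partial_{t_j}J_\omega=2b_0x_j^2\left[\lambda-\Lambda\varphi_jx_j+\frac{\omega n(\sigma^2+\mathfrak B)}{\nu^2}a_j+O(n^{-3/2})\right],
$$
where $\lambda=b_0^{-1}\mathbb E\operatorname{tr}[(1-\omega)W_B+\omega W_R]=O(1/n)$ does not depend on $j$. The coefficient of $a_j$ equals $\Lambda\kappa$. This is (8) with $\rho=\kappa+\lambda/\Lambda$. ∎

#### 5.4.4 Analysis of the Optimality Conditions

*Proof of Theorem 4.7.* By Lemma 5.4, it suffices to consider nonincreasing weights, scaled so that $t_{n-r}=1$. Take $\eta=\delta^3/(45M)$.

**Near-minimizers are regular.** We show that, for a small $\delta=\delta(M)$, every such vector that is not regular has $J_\omega\ge\inf J_\omega+c$.

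In case (a),
$$
J_\omega(I)\le R(I)\le\operatorname{tr}\Phi+\frac{\sigma^2n}{m-1}\le C(M).
$$
For a vector that is not regular, Lemma 5.5 gives $J_\omega\ge1/(100M^2\delta)$. Choose $\delta$ small.

In case (b), estimate (7) at $\omega=0$ gives $\ell_i^\star\le1-c_0$ and $\tau_0\ge c_0/n$ for some $c_0=c_0(M)$. Since $\sum_i\ell_i^\star=n$ and $h\le Mn$, at least $(1+c')n$ of the $\ell_i^\star$ exceed $c'$, for some $c'=c'(M)>0$. The vector $t_i^0=\ell_i^\star/(1-\ell_i^\star)$ is therefore regular after scaling, with parameters depending only on $M$. Lemma 5.6, applied with those parameters, gives
$$
J_\omega(t^0)\le B_{\min}+C(M)(n^{-1/2}+\omega).
$$
If $t$ is not regular and $\delta$ is small, Lemma 5.5 gives
$$
\sum_{i\le n+r}(\ell_i-\ell_i^\star)\ge n-3\delta n-(n+r)(1-c_0)\ge c_0n/2 .
$$
By (3) and Cauchy–Schwarz, $B(t)\ge B_{\min}+c_0^3/8$. Hence
$$
J_\omega(t)\ge B_{\min}+\frac{c_0^3}8+\frac\omega{100M\delta}.
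$$
The claim follows for small $\delta$ and large $n$. From here on, all constants depend only on $M$.

**The minimum is attained.** Let $t$ be any regular vector. Scale invariance gives $\sum_jt_j\partial_{t_j}J_\omega=0$. By (8),
$$
\rho\nu=\sum_ja_jx_j^2(\varphi_j+\kappa)+O(n^{-1/2}).
$$
For $n-r<j\le n+r$, we have $a_j,x_j\ge c$, and either (a) or (b) gives $\varphi_j+\kappa\ge c/n$. Thus $\rho\ge c/n$.

Equation (8) now gives a constant $C_0\ge1$ such that $\partial_{t_j}J_\omega>0$ whenever $t_j>C_0$. Lowering these coordinates to $C_0$, one at a time, preserves regularity and decreases $J_\omega$. The infimum can therefore be taken over the compact set of regular vectors bounded by $C_0$. On this set $B$ is continuous, and $R$ is lower semicontinuous by Fatou's lemma. So a minimizer exists.

**Location of a minimizer.** Let $t$ be any minimizer, ordered and scaled as above. It is regular. We have $\partial_{t_j}J_\omega\ge0$ for all $j$, with equality if $t_j>0$. By (8), the corresponding $x$ satisfies (6) with $\|\xi\|\le C/n$.

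Apply Lemma 5.3 at $x^\omega$ and at $x$. By (7),
$$
\frac cn\|x-x^\omega\|^2\le\mathfrak J(x)-\mathfrak J(x^\omega)\le\frac Cn\|x-x^\omega\| .
$$
Thus $\|x-x^\omega\|\le C$ and $\|x-x^\omega\|_1\le C\sqrt n$. Consequently
$$
|\nu(x)-\nu(x^\omega)|\le C\sqrt n,\qquad |\mathfrak B(x)-\mathfrak B(x^\omega)|\le Cn^{-1/2}.
$$
Both values of $\nu$ lie in $[cn,n]$, so the formula for $\mathcal K$ gives $|\kappa-\kappa_\omega|\le Cn^{-3/2}$.

Multiply (6) by $a_j$ and sum. This gives
$$
n\rho=\sum_ja_jx_j(\varphi_j+\kappa)-\sum_ja_j\xi_j .
$$
Comparing with the same identity at $x^\omega$ yields $|\rho-\rho_\omega|\le Cn^{-3/2}$. In particular, $\rho+\xi_j>0$ for large $n$.

Finally, solve (6) for $b_0t_j=1/x_j-1$:
$$
b_0t_j=\frac{\big(\varphi_j-(\rho-\kappa+\xi_j)\big)_+}{\rho+\xi_j}.
$$
Uniformly in $j$, we have $\rho-\kappa+\xi_j=\tau_\omega+O(n^{-3/2})$ and $\rho+\xi_j=\rho_\omega(1+O(n^{-1/2}))$. This proves (ii). The numerator is $O(1/n)$, so multiplying $t$ by $b_0\rho_\omega$ proves (i). ∎

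## 6 Discussion and Future Directions

The feature selection found in [14] holds for the true bias at every sample size $n<h$. Once the eigenvectors are free, it is governed by the spectrum of the whitened task covariance. In the proportional regime, exact sparsity persists under a positive weight on the variance, up to the critical value (5).

Theorem 4.7 requires large proportional dimensions, and we have not shown that its window of width $n^{-3/2}$ is optimal. An exact description for $0<\omega<1$ at every sample size remains open. It would also be useful to treat designs without rotational symmetry, for which the mean matrix $L(T)$ need not be symmetric.

## References

[1] B. Adlam and J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. *NeurIPS*, 2020.

[2] S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu and J. Xu. When does preconditioning help or hurt generalization? arXiv:2006.10732.

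[3] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Second edition, Springer, 2010.

[4] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.

[5] X.-H. Chen, A. P. Dempster and J. S. Liu. Weighted finite population sampling to maximize entropy. *Biometrika* 81, 1994.

[6] C. Cheng and A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52, 2024.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[8] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

[9] A. Dürre, D. E. Tyler and D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statist. Probab. Lett.* 111, 2016.

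[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[11] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[12] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 2022.

[13] Y. Jin, K. Balasubramanian and D. Paul. Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.

[14] Y. Li, S. Sen and B. Adlam. Understanding optimal feature transfer via a fine-grained bias-variance analysis. arXiv:2404.12481.

[15] V. Njaradi, C. Dominé, R. Swanson, M. Mondelli and A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105.

[16] E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. arXiv:2110.11258.

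[17] Y. Sun, A. Narang, H. I. Gulluk, S. Oymak and M. Fazel. Towards sample-efficient overparameterized meta-learning. arXiv:2201.06142.

[18] K. N. Varma and B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187.

[19] D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.
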